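# FRACTIONAL DYNAMICAL SYSTEMS FOR ACCRETIVE OPERATORS AND FIXED POINT PROBLEMS: SMOOTHING IN EVERY BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber studied first order dynamical systems for a nonexpansive mapping known only through approximations. We replace the derivative by the Caputo derivative $D^\alpha$, $0<\alpha<1$, and prove a smoothing effect for every $m$-accretive operator $A$ in every Banach space. If $A$ has a zero and $x_0\in\overline{D(A)}$, the solution of $D^\alpha x+Ax\ni0$ lies in $D(A)$ for all $t>0$, its local Lipschitz constant is $O(1/t)$, and $\operatorname{dist}(0,Ax(t))=O(t^{-\alpha})$. A right-hand side of class $C^\beta$, $0<\beta<1-\alpha$, gives $x\in C^{\alpha+\beta}$ and $D^\alpha x\in C^\beta$ away from $t=0$. Among convex singular memory kernels vanishing at infinity, we characterize those with the smoothing effect. If $A$ has a zero and the errors are $o(t^{-\alpha})$, the solution converges strongly if and only if the resolvents of $A$ at $x_0$ do, which is always so in uniformly smooth spaces. For fixed point problems with errors of small size $\gamma$, bounded trajectories have residual $O(t^{-\alpha}+\gamma\ln(1/\gamma))$. The proofs rest on an integral inequality in two time variables.

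**Keywords.** Accretive operators; Caputo derivative; Integral inequalities; Maximal regularity; Perturbed nonexpansive operators.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J35, 45D05, 34A08.

## 1. Introduction and Preliminaries

Let $B$ be a real Banach space, $\Omega\subseteq B$ a closed convex set, and $S:\Omega\to\Omega$ a nonexpansive mapping with fixed point set $\mathscr N$. Suppose that only mappings $S(t):\Omega\to\Omega$ with
$$\|S(t)x-Sx\|\le\delta(t)\,\eta(\|x\|)\tag{1.1}$$
are available, where $\delta\ge0$ is locally bounded and $\eta\ge0$ is nondecreasing. Alber [2] considered the system
$$x'(t)=-\omega(t)\big(x(t)-S(t)x(t)\big)\tag{1.2}$$
in uniformly convex spaces. He proved strong convergence for weakly contractive families. Without a contraction hypothesis, he showed that the residual $\|x(t)-Sx(t)\|$ of a bounded trajectory tends to zero along some unbounded set of times if $\delta(t)\to0$. He also pointed to a priori boundedness and convergence of trajectories as the difficulties of this case.

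Some of these limitations belong to the equation itself. For exact data and $\omega\equiv1$, the residual is $O(t^{-1/2})$ in every Banach space [4, 15], and errors are treated in [9]. However, an error of size $\gamma$ can leave a residual of size $\sqrt\gamma$ (Remark 5.4). More generally, the equation $x'+Ax\ni0$ has no smoothing effect. The estimate $\|x'(t)\|\le C/t$ holds for special operators, such as subdifferentials in Hilbert spaces [10] and homogeneous operators of degree different from one [7]. It fails for rotations of the plane.

We show that this estimate holds for all $m$-accretive operators once the derivative has sufficiently long memory. Recall that a possibly multivalued operator $A$ in $B$ is *$m$-accretive* if, for each $\sigma>0$, the resolvent $J_\sigma=(I+\sigma A)^{-1}$ is a nonexpansive mapping defined on all of $B$. Its graph is then closed. We study
$$\partial_kx(t)+Ax(t)\ni f(t),\qquad \partial_kx(t)=\frac d{dt}\int_0^tk(t-s)\big(x(s)-x_0\big)\,ds.\tag{1.3}$$
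Throughout, $A$ is $m$-accretive, $x_0\in\overline{D(A)}$, and $f:[0,\infty)\to B$ is strongly measurable and locally bounded.

**Definition 1.1.** A *kernel* is a convex decreasing function $k:(0,\infty)\to(0,\infty)$, integrable near zero, with $k(0+)=\infty$ and $k(\infty)=0$. It has *order at most* $\alpha\in(0,1)$ if
$$t\,k(t)\ge(1-\alpha)K(t)\quad\forall t>0,\qquad K(t)=\int_0^tk(r)\,dr.\tag{1.4}$$

The kernel $k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ gives the Caputo derivative $D^\alpha$ and satisfies (1.4) with equality. Positive combinations of Caputo kernels of orders at most $\alpha$ also satisfy (1.4).

For kernels satisfying (1.4), we prove the following in an arbitrary Banach space.

1) If $f=0$ and $0\in Ax^*$, then for $0<s<t$
$$\|x(t)-x(s)\|\le\frac{2\|x_0-x^*\|}{1-\alpha}\cdot\frac{t-s}{t},\qquad \operatorname{dist}(0,Ax(t))\le\frac{2\|x_0-x^*\|}{(1-\alpha)^2}\,k(t).\tag{1.5}$$
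Conversely, either estimate, with any constant independent of $A$, forces (1.4) for some $\alpha$ (Theorem 3.5).

2) If $f$ is Dini continuous, then (1.3) holds at every $t>0$ (Theorem 3.2). For $D^\alpha$, Schauder estimates hold for $0<\beta<1-\alpha$ and fail for $\beta>1-\alpha$ (Corollary 3.3, Remark 3.4).

3) If $A$ has a zero and $\|f(t)\|=o(k(t))$, then $x(t)$ converges strongly if and only if $J_\sigma x_0$ does as $\sigma\to\infty$ (Theorem 4.1).

4) For the analogue of (1.2) with memory, the residual of a bounded trajectory is estimated at all times $t\ge2$, almost linearly in the error (Theorem 5.2). Conditions for boundedness and strong convergence are given in Theorem 5.3.

Let us describe the closest earlier work. Generalized solutions of (1.3) were constructed by Gripenberg [17]. For log-convex kernels, Gripenberg, Clément and Londen [18] obtained pointwise solutions when $x_0$ lies in the generalized domain of $A$ and the modulus of continuity of $f$ is integrable against $|k'|$. For $D^\alpha$ and Hölder continuous $f$, this asks for an exponent above $\alpha$. Subdifferentials in Hilbert spaces are treated in [1], and maximal Hölder regularity for linear operators in [12, 13]. We know of no earlier estimate (1.5), or Schauder estimate, for general $m$-accretive operators. The asymptotic behavior of nonlinear Volterra equations was studied in [5, 14]. Comparisons of other nonexpansive dynamics with resolvent curves appear in [21, 22].

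Our method combines known ideas. Doubling the time variable is classical for accretive equations [16]. Cancelling the common part of two averages and coupling the remainders comes from the analysis of Mann iterations [4, 8, 15]. Concave barriers are used in a related way for nonlocal elliptic equations [6]. The new ingredient is the pair of barriers in Lemma 2.1.

**The notion of solution.** Extend all trajectories by $x_0$ to $t\le0$, and let $k'$ be the right derivative of $k$. For smooth $x$,
$$\partial_kx(t)=\int_0^\infty\big(x(t)-x(t-r)\big)|k'(r)|\,dr.\tag{1.6}$$
Let $k_\varepsilon$ equal $k$ on $[\varepsilon,\infty)$ and $k(\varepsilon)+k'(\varepsilon)(t-\varepsilon)$ on $[0,\varepsilon]$. This function is bounded, convex and decreasing, with $k_\varepsilon\le k$ and $|k_\varepsilon'|\le|k'|$. For $k_\varepsilon$, formula (1.6) holds almost everywhere for every locally bounded measurable $x$. We denote its right-hand side by $\partial_\varepsilon x$. Put
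$$q=k_\varepsilon/k_\varepsilon(0),\qquad a=-q'.$$
Then $a$ is a nonincreasing probability density, and $\partial_\varepsilon x_\varepsilon+Ax_\varepsilon\ni f$ is equivalent to
$$x_\varepsilon(t)=J_{1/k_\varepsilon(0)}\Big(\int_0^\infty a(r)x_\varepsilon(t-r)\,dr+\frac{f(t)}{k_\varepsilon(0)}\Big),\qquad t>0.\tag{1.7}$$
On bounded measurable functions on $(0,T]$, the right-hand side is a contraction with constant $1-q(T)$. Hence $x_\varepsilon$ exists and is unique.

We use two published results.

**Theorem A** ([17, Theorem 1]). *If bounded nonnegative nonincreasing functions tend to $k$ in $L^1_{loc}[0,\infty)$, then the solutions of (1.3) with these functions in place of $k$ converge in $L^1_{loc}([0,\infty);B)$. The limit does not depend on the approximating sequence.*

This limit $x=\lim_{\varepsilon\to0}x_\varepsilon$ is what we call *the solution* of (1.3).

**Theorem B** (Reich [19]). *Let $B$ be uniformly smooth. If $A$ is $m$-accretive and has a zero, then $J_\sigma x_0$ converges strongly as $\sigma\to\infty$. If $\mathscr N\ne\emptyset$ and $x_0\in\Omega$, the same holds for Browder's curve $v_\sigma\in\Omega$, defined by*
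$$v_\sigma=\frac{x_0+\sigma Sv_\sigma}{1+\sigma}.\tag{1.8}$$

Section 2 contains the integral inequalities. They are applied to accretive operators in Sections 3 and 4, and to fixed point problems in Section 5.

## 2. Integral Inequalities

From now on (1.4) is assumed, except in Lemma 2.3 and Theorem 3.5. Put $c=\alpha/(1-\alpha)$. Integration by parts gives
$$N(t):=\int_0^tr|k'(r)|\,dr=K(t)-tk(t)\le c\,tk(t),\tag{2.1}$$
$$\int_0^\infty\min\{1,r/t\}\,|k'(r)|\,dr=\frac{K(t)}t\le\frac{k(t)}{1-\alpha}.\tag{2.2}$$
By (1.4),
$$K(t)/t^{1-\alpha}\ \text{ is nondecreasing.}\tag{2.3}$$

The function $k_\varepsilon$ also satisfies (1.4), and hence (2.1). For $t\ge\varepsilon$ this follows from $k_\varepsilon\le k$. For $t\le\varepsilon$, the ratio
$$\frac1{tk_\varepsilon(t)}\int_0^tk_\varepsilon=1+\frac{t|k'(\varepsilon)|}{2k_\varepsilon(t)}$$
increases with $t$, so it is at most its value at $\varepsilon$.

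### 2.1 An inequality in two time variables

Fix $\varepsilon>0$. For $h>0$, let $\xi$ and $\zeta$ be independent random variables with densities
$$\frac{a(r)}{1-q(h)}\ \text{ on }(0,h),\qquad\frac{a(r)-a(r+h)}{1-q(h)}\ \text{ on }(0,\infty),$$
respectively. Write $h=t-s$. If $x$ is bounded and measurable on $(-\infty,t]$, then
$$\int_0^\infty a(r)\big(x(t-r)-x(s-r)\big)dr=(1-q(h))\,\mathbb E\big[x(t-\xi)-x(s-\zeta)\big].\tag{2.4}$$
This leads to the positive operator
$$(P\lambda)(t,s)=(1-q(h))\,\mathbb E\,\lambda(t-\xi,s-\zeta),\qquad0<s<t.$$

Integrating the tails of the two distributions, we find
$$(1-q(h))\,\mathbb E\xi=\int_0^hq-hq(h),\qquad(1-q(h))\,\mathbb E\zeta=\int_0^\infty\big(q(r)-q(r+h)\big)dr=\int_0^hq.$$
Let $\tilde h=h-\xi+\zeta>0$ be the new distance between the two times. These identities and (1.4) give
$$\mathbb E\tilde h=\frac h{1-q(h)},\qquad(1-\alpha)\,\mathbb E\xi\le\frac{\alpha hq(h)}{1-q(h)}.\tag{2.5}$$

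**Lemma 2.1.** a) *Let $V(t,s)=\dfrac{t-s}{t-\alpha s}$ for $0<s<t$, and $V(t,s)=1$ for $s\le0<t$. Then $PV\le V$ for $0<s<t$.*

b) *Let $g\ge0$ be bounded and nondecreasing on $(0,\infty)$, and put*
$$W(h)=h\int_h^\infty\frac{g(r)}{r^2}\,dr=\int_1^\infty\frac{g(hu)}{u^2}\,du.\tag{2.6}$$
*Then $(1-q(h))\,\mathbb EW(\tilde h)\le W(h)-q(h)g(h)$.*

*Proof.* Write $q=q(h)$.

a) We have $V(t,s)=\varphi(1-s^+/t)$, where $\varphi(z)=z/(1-\alpha+\alpha z)$ is concave and increasing on $[0,\infty)$. Put $\tilde t=t-\xi>s$ and $\tilde s=s-\zeta$. By independence and Jensen's inequality,
$$\mathbb E\frac{\tilde s^+}{\tilde t}=\mathbb E\tilde s^+\cdot\mathbb E\frac1{\tilde t}\ge\frac{\mathbb E\tilde s^+}{\mathbb E\tilde t}\ge\frac{\mathbb E\tilde s}{\mathbb E\tilde t}.$$
Therefore
$$\mathbb E\Big(1-\frac{\tilde s^+}{\tilde t}\Big)\le\frac{\mathbb E\tilde h}{\mathbb E\tilde t}=\frac h{(1-q)(t-\mathbb E\xi)}.$$
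Jensen's inequality for $\varphi$, followed by the second part of (2.5), yields
$$PV(t,s)\le\frac h{(1-\alpha)(t-\mathbb E\xi)+\alpha h/(1-q)}\le\frac h{(1-\alpha)t+\alpha h}=V(t,s).$$

b) Since $g$ is nondecreasing, for both $\tilde h\le h$ and $\tilde h\ge h$ we have
$$\frac{W(\tilde h)}{\tilde h}-\frac{W(h)}h=\int_{\tilde h}^h\frac{g(r)}{r^2}\,dr\le g(h)\Big(\frac1{\tilde h}-\frac1h\Big).$$
Thus $W(\tilde h)\le g(h)+\tilde h\,(W(h)-g(h))/h$. Take expectations and use (2.5). ∎

**Lemma 2.2.** *Let $\lambda\ge0$ be bounded and measurable on $\{(t,s):0<t\le T,\ s<t\}$, and let $\Theta\ge0$ be measurable. Suppose that $\lambda\le M$ for $s\le0$, and*
$$\lambda(t,s)\le(P\lambda)(t,s)+\Theta(t,s),\qquad0<s<t\le T.\tag{2.7}$$
*Let $[\Theta]_h$ denote the supremum of $\Theta(t,t-h)$ over $h<t\le T$. Assume that $[\Theta]_h\le\theta(h)$, where $\theta:(0,T]\to[0,\infty)$ is nondecreasing. Then*
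$$[(\lambda-MV)^+]_h\le W(h),\qquad0<h<T,$$
*where $W$ is given by (2.6) with $g(r)=\theta(r\wedge T)/q(r\wedge T)$.*

*The same holds if $[\,\cdot\,]_h$ denotes the integral over $h<t\le T$ in both the hypothesis and the conclusion.*

*Proof.* The function $\nu=(\lambda-MV)^+$ vanishes for $s\le0$. By Lemma 2.1 a), $\nu\le P\nu+\Theta$ for $s>0$. Put $[\nu]_h=0$ for $h\ge T$, and
$$\Delta=\sup_{h>0}\big([\nu]_h-W(h)\big)^+<\infty.$$
For fixed $\xi,\zeta$, the supremum (respectively, the integral) of $\nu(t-\xi,t-h-\zeta)$ over $h<t\le T$ is at most $[\nu]_{\tilde h}\le W(\tilde h)+\Delta$. The law of $(\xi,\zeta)$ depends only on $h$. Hence, for $h<T$, Lemma 2.1 b) gives
$$[\nu]_h\le(1-q(h))\big(\mathbb EW(\tilde h)+\Delta\big)+\theta(h)\le W(h)+(1-q(T))\Delta.$$
Since $q(T)>0$, we obtain $\Delta=0$. ∎

We shall repeatedly use the bound
$$V(t,t-h)\le\frac{\min\{1,h/t\}}{1-\alpha}.\tag{2.8}$$

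### 2.2 Inequalities in one time variable

**Lemma 2.3.** *Let $k$ be any kernel. Let $\lambda,\gamma\ge0$ be measurable on $(0,T]$, with $\lambda$ bounded, and suppose that*
$$\lambda(t)\le\int_0^ta(r)\lambda(t-r)\,dr+\frac{\gamma(t)}{k_\varepsilon(0)}.\tag{2.9}$$
*Then*
$$\sup_{(0,T]}\lambda\le\sup_{(0,T]}\frac\gamma{k_\varepsilon},\qquad k_\varepsilon(T)\int_0^T\lambda\le\int_0^T\gamma.$$

*Proof.* If $\gamma\le bk_\varepsilon$, then (2.9) gives $\lambda-b\le(1-q(T))\sup(\lambda-b)^+$, so $\lambda\le b$. Integration of (2.9) gives $\int_0^Tk_\varepsilon(T-s)\lambda(s)\,ds\le\int_0^T\gamma$, which implies the second estimate. ∎

The distance between two solutions of (1.7), with data $(x_0,f)$ and $(\bar x_0,\bar f)$, satisfies (2.9) with
$$\gamma=k_\varepsilon\|x_0-\bar x_0\|+\|f-\bar f\|.$$
If $w\in Ay$, the constant $y$ solves (1.7) with data $(y,w)$. Consequently,
$$\|x_\varepsilon(t)-y\|\le\|x_0-y\|+\sup_{0<s\le t}\frac{\|f(s)-w\|}{k_\varepsilon(s)}.\tag{2.10}$$

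**Lemma 2.4.** *Let $u:(0,\infty)\to B$ satisfy $\|u(t)-u(s)\|\le C(t-s)/t$ for $0<s<t$. Put*
$$G_u(t)=\int_0^t\|u(t)-u(t-r)\|\,|k'(r)|\,dr.$$
*Then $G_u\le Ck/(1-\alpha)$. If $u(t)$ converges as $t\to\infty$, then $G_u(t)=o(k(t))$.*

*Proof.* The first assertion follows from (2.2). Fix $b\in(0,1)$. By (2.1), (2.3) and (1.4), the integral over $(0,bt)$ is at most
$$\frac{CK(bt)}t\le\frac{Cb^{1-\alpha}}{1-\alpha}k(t).$$
For $r\ge bt$, convexity gives
$$|k'(r)|\le|k'(bt)|\le\frac{2N(t)}{b^2t^2}\le\frac{2c\,k(t)}{b^2t}.$$
Since $\int_0^t\|u(t)-u(s)\|\,ds=o(t)$, the integral over $(bt,t)$ is $o(k(t))$. Let $b\to0$. ∎

## 3. Smoothing for Dynamical Systems with Accretive Operators

**Theorem 3.1.** *The solution $x$ of (1.3) is continuous, $x(0)=x_0$, and $x_\varepsilon\to x$ uniformly on bounded intervals. For $w\in Ay$,*
$$\|x(t)-y\|\le\|x_0-y\|+\sup_{0<s\le t}\frac{\|f(s)-w\|}{k(s)}.\tag{3.1}$$
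*Let $0\le\tau<T$ and $L=T-\tau$. Put*
$$M=\sup_{0\le s\le\tau\le t\le T}\|x(t)-x(s)\|,\qquad\mu(r)=\sup_{s,t\in[\tau,T],\ |t-s|\le r}\|f(t)-f(s)\|.$$
*Then, for $\tau<s<t\le T$,*
$$\|x(t)-x(s)\|\le\frac{M}{1-\alpha}\cdot\frac{t-s}{t-\tau}+(t-s)\int_{t-s}^\infty\frac{\mu(r\wedge L)}{k(r\wedge L)}\,\frac{dr}{r^2}.\tag{3.2}$$

*Proof.* Move the origin of time to $\tau$. By (1.7), (2.4) and nonexpansiveness of the resolvent, $\lambda(t,s)=\|x_\varepsilon(t)-x_\varepsilon(s)\|$ satisfies (2.7) with
$$\Theta(t,s)=\|f(t)-f(s)\|/k_\varepsilon(0).$$
Lemma 2.2 and (2.8) give (3.2) for $x_\varepsilon$, with $k_\varepsilon$ in place of $k$ and with the corresponding constant $M_\varepsilon$. By (2.10), $M_\varepsilon$ stays bounded as $\varepsilon\to0$.

Denote the last term of (3.2) by $W(t-s)$, and its version for $k_\varepsilon$ by $W_\varepsilon(t-s)$. Both functions are nondecreasing, and $W_\varepsilon(h)=W(h)$ for $\varepsilon\le h\le L$. Moreover, $W(0+)=0$ by (2.6), because $k(0+)=\infty$.

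Now take $\tau=0$. For $\varepsilon,\varepsilon'\le h<\rho\le t\le T$, averaging over $(t-h,t)$ gives
$$\|x_\varepsilon(t)-x_{\varepsilon'}(t)\|\le\frac1h\int_0^T\|x_\varepsilon-x_{\varepsilon'}\|+\frac{Ch}\rho+2W(h).$$
By Theorem A, the convergence is therefore uniform on $[\rho,T]$. The estimate for $x_\varepsilon$ shows that the limit is continuous there.

For $t,\varepsilon\le\rho$, inequality (2.10) gives
$$\|x_\varepsilon(t)-x_0\|\le2\|x_0-y\|+\frac{\sup_{[0,T]}\|f-w\|}{k(\rho)}.$$
This is arbitrarily small if we first choose $y\in D(A)$ near $x_0$ and then take $\rho$ small. Thus the convergence is uniform on $[0,T]$, and $x$ is continuous at zero. Passing to the limit gives (3.1) and (3.2). ∎

The next theorem needs neither reflexivity of $B$ nor any regularity of $x_0\in\overline{D(A)}$.

**Theorem 3.2.** a) *Let the modulus of continuity $\mu$ of $f$ on $[0,T]$ satisfy $\int_0^T\mu(r)\,dr/r<\infty$. Then $\partial_kx$ exists, is continuous on $(0,T]$, and is given by the absolutely convergent integral (1.6). For every $t\in(0,T]$ we have $x(t)\in D(A)$, inclusion (1.3) holds, and*
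$$\|\partial_kx(t)\|\le\frac{k(t)}{(1-\alpha)^2}\max_{[0,t]}\|x-x_0\|+\frac\alpha{1-\alpha}\Big(\mu(t)+\int_0^t\frac{\mu(r)}r\,dr\Big).\tag{3.3}$$

b) *Suppose instead that the same integrability condition holds for*
$$\mu(r)=\sup_{0<h\le r}\int_h^T\|f(t)-f(t-h)\|\,dt,$$
*as it does when $f$ has bounded variation. Then $k*(x-x_0)$ is the primitive of a function $\partial_kx\in L^1(0,T;B)$, and (1.3) holds almost everywhere in $(0,T)$.*

*Proof.* Apply Lemma 2.2 as above with $\tau=0$, using the supremum in case a) and the integral in case b). We obtain
$$\|x_\varepsilon(t)-x_\varepsilon(t-h)\|\le\frac{M_\varepsilon}{1-\alpha}\min\{1,h/t\}+\nu_\varepsilon(t,t-h),\tag{3.4}$$
where $[\nu_\varepsilon]_h\le W_\varepsilon(h)$ and $\nu_\varepsilon(t,t-h)=0$ for $h\ge t$. Integrate (3.4) against $|k_\varepsilon'(h)|$ over $0<h<\rho$.

The first term contributes at most $C\min\{N(\rho),K(t)\}/t$. As $\rho\to0$, this tends to zero locally uniformly on $(0,T]$. By (2.2) and dominated convergence, it also tends to zero in $L^1(0,T)$.

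The supremum, respectively the integral, of the second contribution is at most $\int_0^\rho W_\varepsilon|k_\varepsilon'|$. Define $N_\varepsilon\le N$ as in (2.1), with $k_\varepsilon$ in place of $k$. For $\varepsilon,b\in(0,T]$, Fubini's theorem gives
$$\begin{aligned}\int_0^\rho W_\varepsilon|k_\varepsilon'|&=\int_0^\infty\frac{\mu(r\wedge T)}{k_\varepsilon(r\wedge T)}N_\varepsilon(r\wedge\rho)\frac{dr}{r^2}\\&\le c\int_0^b\frac{\mu(r)}r\,dr+\frac{\mu(T)N(\rho)}{b\,k(T)}.\end{aligned}\tag{3.5}$$
Choosing first $b$ and then $\rho$ makes this arbitrarily small, uniformly in $\varepsilon$. By Fatou's lemma, the same estimates hold for $x$ and $k$.

The part of $\partial_\varepsilon x_\varepsilon$ coming from $h\ge\rho$ converges uniformly, by Theorem 3.1, to the corresponding part of (1.6), which is continuous in $t$. Hence $\partial_\varepsilon x_\varepsilon$ converges to the integral (1.6), locally uniformly on $(0,T]$ in case a) and in $L^1(0,T;B)$ in case b). Since $k_\varepsilon*(x_\varepsilon-x_0)\to k*(x-x_0)$ uniformly, this limit is $\partial_kx$. Closedness of $A$ gives (1.3), after passing to an almost everywhere convergent subsequence in case b).

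To prove (3.3), take $T=t$ and integrate (3.4) against $|k_\varepsilon'|$ over all $h>0$. Use (2.2) for the first term. For the second, use (3.5) with $\rho=b=t$, and then (2.1). ∎

**Corollary 3.3 (Schauder estimates).** *Let $\partial_k=D^\alpha$, and suppose that $\|f(t)-f(s)\|\le H|t-s|^\beta$ on $[0,T]$, where $0\le\beta<1-\alpha$. Then, for $0<s<t\le T$,*
$$\|x(t)-x(s)\|\le\frac{\max_{[0,t]}\|x-x_0\|}{1-\alpha}\cdot\frac{t-s}t+\frac{\Gamma(1-\alpha)H}{1-\alpha-\beta}(t-s)^{\alpha+\beta}.$$
*If $\beta>0$, then $D^\alpha x$ and the selection $f-D^\alpha x$ of $Ax$ belong to $C^\beta([\rho,T];B)$ for every $\rho\in(0,T)$.*

*Proof.* The estimate follows from (3.2) with $\tau=0$ and $T=t$. Split (1.6) at $r=\rho/2$. If $\rho\le s<t\le T$ and $h=t-s$, the values of the first part at $t$ and $s$ differ by at most
$$C\int_0^\infty\min\{r,h\}^{\alpha+\beta}r^{-1-\alpha}\,dr=C'h^\beta.$$
The second part is a constant multiple of $x(t)$ minus the convolution of a bounded function with an integrable function of bounded variation. Such a convolution is Lipschitz. ∎

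**Remark 3.4.** The corollary fails for $\beta>1-\alpha$, even when $f=0$. Take $B=\mathbb R$, $A=\partial|\cdot|$ and $x_0=1$. Put
$$y(t)=\big(1-t^\alpha/\Gamma(1+\alpha)\big)^+,$$
and let $t_1$ be its first zero. Then $D^\alpha y=-1$ on $(0,t_1]$, while
$$D^\alpha y(t)=-1+\frac1{\Gamma(\alpha)}\int_{t_1}^tk(t-s)s^{\alpha-1}\,ds\in(-1,0),\qquad t>t_1.$$
So $y$ satisfies (1.3) pointwise. It equals $x$, because at a positive maximum of $\pm(x-y)$ on $[0,T]$, formula (1.6) would contradict monotonicity of $A$. At $t_1$ the solution has a corner, and $D^\alpha x$ has Hölder exponent exactly $1-\alpha$.

**Theorem 3.5.** *For an arbitrary kernel $k$, the following are equivalent.*

(i) *Condition (1.4) holds for some $\alpha\in(0,1)$.*

(ii) *There is $C$ such that, for all $B$, $A$, $x_0\in\overline{D(A)}$ and $x^*\in A^{-1}0$, the solution with $f=0$ satisfies*
$$\|x(t)-x(s)\|\le C\|x_0-x^*\|\frac{t-s}t,\qquad0<s<t.$$

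(iii) *There is $C$ such that all these solutions satisfy $x(t)\in D(A)$ and*
$$\operatorname{dist}(0,Ax(t))\le C\|x_0-x^*\|\,k(t),\qquad t>0.$$

*Under (i), the estimates (1.5) hold.*

*Proof.* Assume (i). By (3.1), $\|x(t)-x_0\|\le2\|x_0-x^*\|$. Now (1.5) follows from (3.2) and (3.3).

Suppose that (i) fails. Choose $h_j>0$ and $e_j>0$ with
$$e_j^2=h_jk(h_j)/K(h_j)\to0.$$
Put $T_j=h_j/e_j$ and $\kappa_j(t)=T_jk(T_jt)/K(h_j)$. Then
$$\int_0^{e_j}\kappa_j=1,\qquad\kappa_j\le e_j\ \text{ on }[e_j,\infty).\tag{3.6}$$
In the Euclidean plane $\mathbb C$, let $A_j$ be multiplication by $iK(h_j)/T_j$. Let $x_j$ be the solution with $x_0=1$ and $f=0$, and put $y_j(t)=x_j(T_jt)$. By (2.10), $|y_j|\le1$. Passing to the limit in the integrated form of the approximate equation gives
$$\int_0^t\kappa_j(t-s)\big(y_j(s)-1\big)\,ds=-i\int_0^ty_j(s)\,ds.$$
If a subsequence of $y_j$ converges locally uniformly on $(0,\infty)$ to a continuous function $y$, then (3.6) yields $y(t)-1=-i\int_0^ty$. Thus $y(t)=e^{-it}$.

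Under (ii), the Arzelà–Ascoli theorem gives such a limit with $|y(t)-y(s)|\le C(t-s)/t$. This is false for $s=t-\pi$ and large $t$. Under (iii), $|y_j|\le C\kappa_j$, so the limit is zero. This is also a contradiction. ∎

## 4. Strong Convergence

**Theorem 4.1.** *Suppose that $A$ has a zero and $\|f(t)\|=o(k(t))$ as $t\to\infty$. Then the solution $x$ is bounded. It converges strongly as $t\to\infty$ if and only if $J_\sigma x_0$ converges strongly as $\sigma\to\infty$. In that case the limits coincide and belong to $A^{-1}0$. In particular, $x(t)$ converges strongly if $B$ is uniformly smooth.*

*Proof.* Boundedness follows from (3.1). Let $u$ be the solution with the same initial point and $f=0$, and put $v(t)=J_{1/k(t)}x_0$.

We use the following observation. Suppose that $\lambda\ge0$ and, as $t\to\infty$,
$$\frac1t\int_0^t\lambda\to0,\qquad|\lambda(t)-\lambda(s)|\le C\frac{t-s}t+o(1)\ \text{ uniformly for }\frac t2<s<t.\tag{4.1}$$
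Averaging over $((1-b)t,t)$ gives $\limsup\lambda(t)\le Cb$ for each $b\in(0,1/2)$. Hence $\lambda(t)\to0$. Also, if $\gamma\ge0$ is locally integrable on $[0,\infty)$ and $\gamma=o(k)$, then
$$\frac1{tk(t)}\int_0^t\gamma\le\frac1{(1-\alpha)K(t)}\int_0^t\gamma\to0,\tag{4.2}$$
because $K(t)\to\infty$ by (2.3).

a) *We have $\|x(t)-u(t)\|\to0$.* Lemma 2.3, after letting $\varepsilon\to0$, gives
$$k(t)\int_0^t\|x-u\|\le\int_0^t\|f\|.$$
By (4.2), $\lambda=\|x-u\|$ satisfies the first condition in (4.1). For the second, use (1.5) for $u$, and (3.2) with $\tau=t/2$, $T=t$ for $x$. The last term of (3.2) is at most $2\sup_{[t/2,t]}\|f\|/k(t/2)=o(1)$.

b) *If $u$ converges, then $\|u(t)-v(t)\|\to0$.* By Theorem 3.2 and (1.6),
$$k(t)\big(x_0-u(t)\big)-e(t)\in Au(t),\qquad\|e(t)\|\le G_u(t).$$
This means that $u(t)=J_{1/k(t)}\big(x_0-e(t)/k(t)\big)$. By (1.5) and Lemma 2.4,
$$\|u(t)-v(t)\|\le G_u(t)/k(t)\to0.$$

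c) *If $v$ converges, then $\|u(t)-v(t)\|\to0$.* Put $R=2\operatorname{dist}(x_0,A^{-1}0)$, so that $\|v(t)-x_0\|\le R$. The resolvent identity gives
$$\|v(t)-v(s)\|\le R\big(1-k(t)/k(s)\big),\qquad0<s<t.$$
By convexity and (2.1), $|k'(s)|\le2N(s)/s^2\le2ck(s)/s$. Treating $s\ge t/2$ and $s<t/2$ separately, we obtain $\|v(t)-v(s)\|\le C(t-s)/t$. By Lemma 2.4, $G_v$ is locally integrable and $G_v=o(k)$.

Since $k(t)(x_0-v(t))\in Av(t)$, the function $v$ solves (1.7) with right-hand side
$$\big(k_\varepsilon(t)-k(t)\big)\big(v(t)-x_0\big)+\int_0^t\big(v(t)-v(t-r)\big)|k_\varepsilon'(r)|\,dr.$$
Its norm is at most $R(k-k_\varepsilon)+G_v$. Apply Lemma 2.3 to $\|u_\varepsilon-v\|$ and let $\varepsilon\to0$. This gives
$$k(t)\int_0^t\|u-v\|\le\int_0^tG_v.$$
By (4.2), both conditions in (4.1) hold for $\lambda=\|u-v\|$.

Parts a)–c) prove the equivalence and the equality of the limits. The limit is a zero of $A$, because $k(t)(x_0-v(t))\to0$ and $A$ is closed. The last assertion follows from Theorem B. ∎

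Thus, for $f=0$, the solutions of all orders $\alpha\in(0,1)$ converge or diverge together.

**Remark 4.2.** The condition $o(k(t))$ cannot be replaced by $O(k(t))$. Take $B=\mathbb C$, $A=0$ and $\partial_k=D^\alpha$. Let $f(t)=t^{-\alpha+i}$ for $t\ge1$ and $f(t)=0$ for $t<1$. Then
$$x(t)=x_0+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds=x_0+\frac{\Gamma(1-\alpha+i)}{\Gamma(1+i)}\,t^i+o(1),$$
which has no limit.

## 5. Dynamical Systems with Perturbed Nonexpansive Operators

We return to a family $S(t)$ satisfying (1.1), and consider
$$\partial_kx(t)=-\big(x(t)-S(t)x(t)\big),\qquad x(0)=x_0\in\Omega.\tag{5.1}$$
A *trajectory* is a continuous function $x:[0,\infty)\to\Omega$ with $x(0)=x_0$ such that $S(t)x(t)$ is strongly measurable and
$$\int_0^tk(t-s)\big(x(s)-x_0\big)\,ds=\int_0^t\big(S(s)x(s)-x(s)\big)\,ds.\tag{5.2}$$
As in [2], the statements concern trajectories that exist. No contractive or nonexpansive property of $S(t)$ is required.

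Embed $B$ linearly and isometrically in a space $E$ of all bounded real functions on a set, with the supremum norm. Extending each coordinate of $S$ with Lipschitz constant one gives a nonexpansive mapping $\tilde S:E\to E$. The operator $A=I-\tilde S$ is $m$-accretive, and $J_\sigma x_0$ is the point $v_\sigma$ of (1.8).

**Lemma 5.1.** *Every trajectory of (5.1) is the solution of (1.3) in $E$ for this operator $A$ and $f(t)=S(t)x(t)-Sx(t)$.*

*Proof.* By (1.1), $f$ is locally bounded. Let $\bar x$ be the solution of (1.3). Since $A$ is Lipschitz, Theorem 3.1 shows that $\bar x$ satisfies the integrated equation. Hence $z=x-\bar x$ satisfies $(k*z)(t)=\int_0^tw$, where $w=A\bar x-Ax$ is continuous and $\|w\|\le2\|z\|$.

Choose $d>0$ with $k(d)>2$. Suppose that $z=0$ on $(-\infty,t_0]$, as is true for $t_0=0$. Put $Z=\max_{[t_0,t_0+d]}\|z\|$. Let $\ell\in E^*$ have norm one, and let $\chi$ be a smooth probability density with compact support in $(0,\infty)$. The smooth function $y=\chi*\ell(z)$ vanishes on $(-\infty,t_0]$, and $\partial_ky=\chi*\ell(w)$.

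If $y$ attains a positive maximum over $[t_0,t_0+d]$ at $t$, then (1.6) gives
$$k(d)\,y(t)\le\partial_ky(t)\le2Z.$$
Let $\chi$ concentrate at zero and take the supremum over $\ell$. We obtain $k(d)Z\le2Z$, so $Z=0$. Repeating the argument proves that $z\equiv0$. ∎

**Theorem 5.2.** *Let $B$ be any Banach space, and let $x$ be a bounded trajectory of (5.1) whose range has diameter $R$. Put*
$$\gamma(t)=\sup_{t/2\le s\le t}\|S(s)x(s)-Sx(s)\|.$$
*There is a constant $C$, depending only on $k$, such that*
$$\|x(t)-Sx(t)\|\le C\Big(R\,k(t)+\gamma(t)\ln\Big(e+\frac R{\gamma(t)}\Big)\Big),\qquad t\ge2.\tag{5.3}$$
*The last term is read as zero when $\gamma(t)=0$. In particular, the residual tends to zero whenever $\delta(t)\to0$.*

*Proof.* Fix $t\ge2$ and write $\gamma=\gamma(t)$. By (1.4) and (2.3),
$$h\int_h^\infty\frac{dr}{r^2k(r)}\le\frac h{1-\alpha}\int_h^\infty\frac{dr}{rK(r)}\le\frac h{(1-\alpha)^2K(h)}\le\frac1{(1-\alpha)^2k(h)}.$$
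Apply Lemma 5.1 and (3.2) with $\tau=t/2$, $T=t$, $M\le R$ and $\mu\le2\gamma$. Together with the trivial bound $R$, this gives, for all $r>0$,
$$\|x(t)-x(t-r)\|\le C\Lambda(r),\qquad\Lambda(r)=R\min\{1,r/t\}+\min\{R,\gamma/k(r)\}.$$
The function $\Lambda$ is nondecreasing. Also $\Lambda(2r)\le C\Lambda(r)$, since
$$k(r)\le K(2r)/r\le2k(2r)/(1-\alpha).$$

Put $\kappa(r)=k(r)$ for $r\le1$ and $\kappa(r)=k(r)-k(r-1)$ for $r>1$. This function is integrable and has integral zero. Subtracting (5.2) at $t-1$ from (5.2) at $t$, we therefore get
$$\int_{t-1}^t\big(S(s)x(s)-x(s)\big)\,ds=\int_0^\infty\kappa(r)\big(x(t-r)-x(t)\big)\,dr.$$
Since $I-S$ is $2$-Lipschitz, the left-hand side differs from $Sx(t)-x(t)$ by at most $\gamma+C\Lambda(1)$. For $r\ge2$ we have $|\kappa(r)|\le|k'(r/2)|$. Moreover, $k(1)\Lambda(1)\le\int_1^\infty\Lambda|k'|$. It follows that
$$\|x(t)-Sx(t)\|\le\gamma+C\int_1^\infty\Lambda(r)|k'(r)|\,dr.$$
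By (2.2) and the substitution $u=k(r)$, the last integral is at most
$$\frac{Rk(t)}{1-\alpha}+\int_0^{k(1)}\min\{R,\gamma/u\}\,du\le\frac{Rk(t)}{1-\alpha}+\gamma\Big(1+\ln^+\frac{k(1)R}\gamma\Big).$$
This proves (5.3). ∎

**Theorem 5.3.** *Let $\mathscr N\ne\emptyset$ and $\delta(t)=o(k(t))$. Assume that $\Omega$ is bounded or that $\eta(r)\le C(1+r)$. Then every trajectory of (5.1) is bounded. It converges strongly if and only if Browder's curve (1.8) does, and the limit is then the same point of $\mathscr N$. In a uniformly smooth space, every trajectory converges strongly.*

*Proof.* Boundedness needs proof only when $\eta$ has linear growth. Fix $x^*\in\mathscr N$ and put $m(t)=\max_{[0,t]}\|x-x^*\|$. Let $f$ be as in Lemma 5.1. There is $t_1$ such that
$$\frac{\|f(s)\|}{k(s)}\le\frac12\big(1+\|x^*\|+m(s)\big),\qquad s\ge t_1.$$
On $(0,t_1]$ this quotient is bounded. Hence (3.1) gives $m(t)\le C_1+m(t)/2$, with $C_1$ independent of $t$.

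Thus $x$ is bounded, and $\|f\|=o(k)$ by (1.1). Apply Theorem 4.1 in $E$, and then Theorem B to the curve (1.8) in $B$. ∎

In a Hilbert space the limit is the point of $\mathscr N$ nearest to $x_0$, by [11]. For the Caputo derivative, Theorem 5.3 admits nonintegrable errors. Any power decay $\delta(t)=O(t^{-b})$, $b>0$, is covered by choosing $\alpha<\min\{b,1\}$.

**Remark 5.4.** No estimate of the form (5.3) holds for the first order system (1.2). Let $B=\Omega=\mathbb C$, $Sx=e^{i\vartheta}x$, $\gamma=1-\cos\vartheta$, and
$$S(t)x=Sx+\gamma x/\max\{1,|x|\}.$$
On the unit circle, (1.2) becomes $x'=i\omega(t)\sin\vartheta\,x$. A trajectory starting there has residual $\sqrt{2\gamma}$ at all times, for every choice of $\omega$.

**Remark 5.5.** The logarithm in (5.3) cannot be removed. Take $\partial_k=D^\alpha$, $B=\Omega=\ell_1^n$, $x_0=0$, and let $S$ be diagonal with entries $1-2^{-\alpha j}$, $1\le j\le n$. Put $T=2^{n+2}$ and $S(s)x=Sx+f(s)$. Here $f(s)$ is $\gamma$ times the $j$th unit vector when $2^j\le T-s<2^{j+1}$, and is zero otherwise. Variation of constants gives
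$$\|x(T)-Sx(T)\|=n\gamma\big(E_\alpha(-1)-E_\alpha(-2^\alpha)\big),$$
where $E_\alpha$ is the Mittag-Leffler function and the last factor is positive. By (3.1), the diameter $R$ of the trajectory is at most $2\gamma/k(T)$. Thus $Rk(T)\le2\gamma$ and $\ln(e+R/\gamma)=O(n)$.

**Remark 5.6.** Strong convergence can also be obtained by adding a Tikhonov term to (1.2), see [3]. For exact data, Halpern-type iterations have residual $O(1/n)$ [20], which is faster than $t^{-\alpha}$. We therefore make no claim of optimality for (5.1) among all methods.

## References

[1] G. Akagi, Fractional flows driven by subdifferentials in Hilbert spaces, Israel J. Math. 234 (2019) 809–862.

[2] Ya. I. Alber, Differential inequalities and dynamical systems for fixed point problems, Commun. Optim. Theory 2024 (2024) 24.

[3] Ya. Alber and I. Ryazantseva, Nonlinear Ill-posed Problems of Monotone Type, Springer, 2006.

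[4] J.-B. Baillon and R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 51–81, Marcel Dekker, 1996.

[5] J.-B. Baillon and Ph. Clément, Ergodic theorems for nonlinear Volterra equations in Hilbert space, Nonlinear Anal. 5 (1981) 789–801.

[6] G. Barles, E. Chasseigne, and C. Imbert, Hölder continuity of solutions of second-order non-linear elliptic integro-differential equations, J. Eur. Math. Soc. 13 (2011) 1–26.

[7] Ph. Bénilan and M. G. Crandall, Regularizing effects of homogeneous evolution equations, In: Contributions to Analysis and Geometry, pp. 23–39, Johns Hopkins Univ. Press, 1981.

[8] M. Bravo, T. Champion, and R. Cominetti, Universal bounds for fixed point iterations via optimal transport metrics, Appl. Set-Valued Anal. Optim. 4 (2022) 293–310.

[9] M. Bravo, R. Cominetti, and M. Pavez-Signé, Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces, Math. Program. 175 (2019) 241–262.

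[10] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[11] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967) 82–90.

[12] Ph. Clément, G. Gripenberg, and S.-O. Londen, Schauder estimates for equations with fractional derivatives, Trans. Amer. Math. Soc. 352 (2000) 2239–2260.

[13] Ph. Clément, S.-O. Londen, and G. Simonett, Quasilinear evolutionary equations and continuous interpolation spaces, J. Differential Equations 196 (2004) 418–447.

[14] Ph. Clément and J. A. Nohel, Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels, SIAM J. Math. Anal. 12 (1981) 514–535.

[15] R. Cominetti, J. A. Soto, and J. Vaisman, On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

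[16] M. G. Crandall and L. C. Evans, On the relation of the operator $\partial/\partial s+\partial/\partial\tau$ to evolution governed by accretive operators, Israel J. Math. 21 (1975) 261–278.

[17] G. Gripenberg, Volterra integro-differential equations with accretive nonlinearity, J. Differential Equations 60 (1985) 57–79.

[18] G. Gripenberg, Ph. Clément, and S.-O. Londen, Smoothness in fractional evolution equations and conservation laws, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 29 (2000) 231–251.

[19] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[20] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

[21] G. Vigeral, Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces, ESAIM Control Optim. Calc. Var. 16 (2010) 809–832.

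[22] B. Ziliotto, A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games, Math. Oper. Res. 41 (2016) 1522–1534.
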